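# The essential number of basis functions for smoothing splines with Halton and Sobol' designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tensor-product smoothing splines of order $m$ in $d\ge2$ uniformly distributed predictors, with $q$ basis functions placed at the observations nearest to a low-discrepancy design. This method was proposed as a way to retain the full sample convergence rate with $q$ close to $n^{1/(pr+1)}$, where $r=2m$ and $p\in[1,2]$ measures the smoothness of the regression function. We take $q=\lfloor n^\tau\rfloor$ with $\tau<1/d$, the usual smoothing parameter, and the usual loss of squared error plus penalty. For the Sobol' design and any $\tau<(1+1/r)/(pr+1)$, some regression function of the stated smoothness is estimated at a polynomially slower rate along a subsequence of sample sizes. For the Halton design we find the exact threshold. For cubic splines with $p=2$ and $d\le8$, it is $10/81$ rather than $1/9$.

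These conclusions come from two results on recovering functions of mixed smoothness $m$ in $L_2$. In every dimension $d\ge2$, the worst-case error of the first $q$ Halton points is $q^{-m+1/5+o(1)}$. That of the first $q$ Sobol' points is at least of order $q^{-m+m/(2m+1)}$ when $\log_2q$ is a power of two. The Halton upper bound uses the subspace theorem of Diophantine approximation.

## 1 Introduction

Suppose that $y_i=\eta_0(x_i)+\epsilon_i$ $(i=1,\ldots,n)$, with predictors in $[0,1]^d$ and independent centred errors of common finite variance. A smoothing spline $\hat\eta$ minimizes
$$\frac1n\sum_{i=1}^n\{y_i-\eta(x_i)\}^2+\lambda J(\eta)\tag{1}$$
over a reproducing kernel Hilbert space. Keeping only the basis functions attached to $q$ observations, called knots, lowers the cost from $O(n^3)$ to $O(nq^2)$. The smallest order of $q$ that preserves the convergence rate is called the essential number of basis functions.

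For randomly selected knots, Gu and Kim (2002) and Ma et al. (2015) showed that about $n^{2/(pr+1)}$ suffice. Meng et al. (2020) selected the observations nearest to a design of small star discrepancy, and obtained about $n^{1/(pr+1)}$ under an additional condition on the eigenfunctions. They cite the Halton and Sobol' sequences as suitable designs, and tensor-product splines as an application. Meng et al. (2022) and Diao et al. (2023) developed related methods. For kernel ridge regression with such kernels, Theorem 1 of Rudi et al. (2015) reaches the exponent $1/(pr+1)$ by uniform sampling.

The problem is closely tied to the recovery of a function from its values at the knots. For mixed smoothness $m$, the best worst-case $L_2$ error is $q^{-m}$ up to logarithms. It is attained by suitable random points (Krieg and Ullrich, 2021) and by sparse grids corrected with nets (Käßemodel et al., 2026; Dũng, 2026). Ye et al. (2026) study recovery by medians over several random nets. A single lattice attains at best $q^{-m/2}$ (Byrenheid et al., 2017), which is also what a direct use of the star discrepancy gives. To our knowledge, the exponents of the unscrambled Halton and Sobol' sequences had not been located between $m/2$ and $m$.

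In this paper, we show that the Halton exponent is exactly $m-1/5$ for every $d\ge2$. The Sobol' exponent is at most $m-m/(2m+1)$ along a subsequence, so it is strictly worse. We then derive the consequences for basis selection with $q=\lfloor n^\tau\rfloor$, $\tau<1/d$. The exponent $1/(pr+1)$ is insufficient for the Sobol' design for every $p$. It is the correct threshold for the Halton design precisely when $p\le2-1/r$.

## 2 Smoothing splines and the basis selection method

Fix integers $m\ge1$ and $d\ge2$, and put $r=2m$. Equip $H^m[0,1]$ with the inner product
$$\langle g,h\rangle=\sum_{\nu=0}^{m-1}\int g^{(\nu)}\int h^{(\nu)}+\int g^{(m)}h^{(m)},$$
and let $\mathcal H$ be its $d$-fold tensor product. Let $\mathcal N_J$ consist of the polynomials of degree less than $m$ in each variable. Its orthogonal complement $\mathcal H_J$ has reproducing kernel $R_J$, and $J(\eta)$ is the squared norm of the projection of $\eta$ on $\mathcal H_J$. The case $m=2$ is the tensor-product cubic spline (Gu, 2013).

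Given design points $s_0,\ldots,s_{q-1}$, let $x_i^*$ be the observation nearest to $s_i$. The restricted estimator $\hat\eta_E$ minimizes (1) over
$$\mathcal H_E=\mathcal N_J\oplus\operatorname{span}\{R_J(x_i^*,\cdot):0\le i<q\}.$$

Write $\|f\|_\theta$ for the norm of the $d$-fold tensor product of $H^\theta[0,1]$, and $V(f)=\|f\|_0^2$. Let $\phi_\nu$ be the $V$-orthonormal eigenfunctions of $J$, with eigenvalues $\rho_\nu$, and put $f_\nu=V(f,\phi_\nu)$. Since $V+J\asymp\|\cdot\|_m^2$, interpolation of Hilbert spaces (Lions and Magenes, 1972, Chapter 1) gives
$$\|f\|_\theta^2\asymp\sum_\nu(1+\rho_\nu)^{\theta/m}f_\nu^2\qquad(0\le\theta\le m).\tag{2}$$
Hölder's inequality then gives the usual interpolation inequalities between these norms. The smoothness class $\mathcal H^p$ is the Hilbert space with squared norm $\sum_\nu(1+\rho_\nu)^p\eta_\nu^2$.

The quality of the knots is measured by
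$$E_\theta=\sup\{\|f\|_\theta:\ \|f\|_m\le1,\ f(x_i^*)=0\text{ for all }i\}.$$
This is the smallest worst-case error, in $\|\cdot\|_\theta$, of any method that recovers the unit ball of $\|\cdot\|_m$ from values at the knots. Throughout, $c$ and $C$ denote positive constants independent of $q$ and $n$.

## 3 Space-filling designs and aliasing

### 3.1 Motivation and notation

If two smooth functions nearly agree on the design, their difference is nearly invisible at the knots and makes $E_\theta$ large. Byrenheid et al. (2017) used this idea for lattices, on which two trigonometric functions agree exactly. For Halton and Sobol' points the natural candidates are step functions, so the cost of smoothing their jumps matters.

Given bases $b_1,\ldots,b_d$ and $j\in\mathbb N_0^d$, put $B_j=\prod_kb_k^{j_k}$. The cells of shape $j$ are the $B_j$ grid boxes with sides $b_k^{-j_k}$. In one variable, let $P_j$ be the difference between the averaging operators on cells of shapes $j$ and $j-1$, with $P_0$ the overall mean. In $d$ variables, $P_j$ is the tensor product. The standard Jackson and Bernstein inequalities for step functions tensorize to
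$$\|P_jf\|_0\le CB_j^{-\theta}\|f\|_\theta\quad(0\le\theta\le1),\qquad
\|P_jf\|_\theta\le C_\theta B_j^\theta\|P_jf\|_0\quad(0\le\theta<\tfrac12).\tag{3}$$
We write $\mathrm e(\gamma)=\exp(2\pi\sqrt{-1}\,\gamma)$, and $|\gamma|_{\mathbb T}$ for the distance from $\gamma$ to the nearest integer.

### 3.2 The Halton design

Let $b_1=2,b_2=3,\ldots,b_d$ be the first $d$ primes. The $k$th coordinate of $s_i$ is obtained by reflecting the base-$b_k$ digits of $i$ about the radix point.

We use the $b$-adic characters, as in Hellekalek (2010). A frequency of level $j$ is a rational number $\alpha$, taken modulo one, with exact denominator $b^j$. For $t=\sum_lt^{(l)}b^{-l}$, put
$$w_\alpha(t)=\mathrm e\Big(\alpha\sum_{l\le j}t^{(l)}b^{l-1}\Big).$$
In $d$ variables, a frequency $\alpha$ of level $j$ has exact denominator $B_j$. It splits uniquely modulo one as $\sum_k\alpha_k$, with $\alpha_k$ of level $j_k$ in base $b_k$. Put $w_\alpha(t)=\prod_kw_{\alpha_k}(t_k)$ and $\hat f(\alpha)=\int f\bar w_\alpha$. The characters of level $j$ form an orthonormal basis of the range of $P_j$, and
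$$w_\alpha(s_i)=\mathrm e(i\alpha).\tag{4}$$

Two frequencies with coprime denominators of order $Q$ can differ by about $Q^{-2}$. Their characters then differ by $O(q/Q^2)$ on the design. Smoothing their jumps changes them by $O\{(Q/q)^{1/2}\}$ in $L_2$. Both errors have order $q^{-1/5}$ when $Q=q^{3/5}$, which explains the exponent. Most of our work goes into showing that no other combination of frequencies does more damage.

### 3.3 The Sobol' design

Here all bases equal two, and our lower bound uses only the first two coordinates of the standard sequence. Their generating matrices are the identity and the Pascal matrix. Encode binary digits $t^{(l)}$ as the polynomial $\sum_lt^{(l)}z^{l-1}$ over $\mathbb F_2$. For $q=2^{2g}$, the two coordinates run through the pairs $\{X(z),X(1+z)\}$ with $\deg X<2g$. This planar set is unchanged by swapping its coordinates.

If $g$ is a power of two, then $(1+z)^g=1+z^g$. Write $X(z)=U+z^gU'$ and $X(1+z)=W+z^gW'$, with all four polynomials of degree less than $g$. Then $W'(z)=U'(1+z)$ and $W(z)=U(1+z)+U'(1+z)$, so
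$$W'(z)=W(z)+U(1+z).\tag{5}$$
Within each column of width $2^{-g}$, the fine digits of the second coordinate therefore repeat its coarse digits, up to fixed flips. This makes the jumps much cheaper to remove. The same Frobenius identity underlies Mahler's (1949) example of unusually good rational approximation in positive characteristic.

## 4 Convergence rates for function estimation

We first state the arithmetic tools and then the main results. Proofs are in the Supplementary Material.

Let $\mathcal P=\{\infty,b_1,\ldots,b_d\}$, with the Halton bases, and let $|\cdot|_v$ denote the ordinary or the normalized $v$-adic absolute value. The following result is due to Schlickewei (1977); see also Bilu (2008).

**Theorem 1 (Subspace theorem).** *Let $R\ge2$ and $\varepsilon>0$. For each $v\in\mathcal P$, let $L_{v,1},\ldots,L_{v,R}$ be linearly independent rational linear forms in $R$ variables. The nonzero $x\in\mathbb Z^R$ satisfying $\prod_{v,i}|L_{v,i}(x)|_v\le\|x\|_\infty^{-\varepsilon}$ lie in finitely many proper subspaces of $\mathbb Q^R$.*

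**Lemma 1.** *For $k\ge2$ and $\varepsilon>0$ there is $c>0$ with the following property. If $\alpha_1,\ldots,\alpha_k\in[-1,2]$ are distinct rationals whose denominators $Q_1,\ldots,Q_k$ have all their prime factors in $\mathcal P$, then*
$$\prod_{i=2}^k|\alpha_i-\alpha_1|\ge c\,(Q_1\cdots Q_k)^{-1-\varepsilon}.$$

Lemma 1 limits how tightly frequencies can cluster. It has no exceptional subspaces, which matters because the frequencies in a cluster may satisfy linear relations. We handle these relations through a filtration by moments, an idea adapted from the least interpolation space of de Boor and Ron (1990).

**Lemma 2.** *For $D\ge1$ and $\varepsilon>0$ there is $C$ with the following property. Let $a,l\in\mathbb N_0^d$ satisfy $B_l\le B_a$, and let $c_1,\ldots,c_d$ be integers in $[-D,D]$. If some $k$ has both $c_k\ne0$ and $l_k\ge a_k+C$, then*
$$\Big|B_a\sum_kc_kb_k^{-l_k}\Big|_{\mathbb T}\ge B_a^{-\varepsilon}.$$

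Lemma 2 is a variant of results of Mahler (1957) and Corvaja and Zannier (2004) on fractional parts of powers. It rules out Halton analogues of the repetition (5).

Call the knots *close* to the design if $\|x_i^*-s_i\|_\infty\le1/(12q)$ for all $i$. This includes $x_i^*=s_i$. Put
$$\kappa(\theta)=\max\{\theta,(1+3\theta)/5\}.$$

**Theorem 2.** *Fix $d\ge2$, $m\ge1$ and $0\le\theta\le m$. The following hold uniformly over knots close to the design, as $q\to\infty$.*

*(a) For the Halton design, $c\,q^{\kappa(\theta)-m}\le E_\theta\le q^{\kappa(\theta)-m+o(1)}$. In particular, $E_0=q^{-m+1/5+o(1)}$.*

*(b) For the Sobol' design with $\log_2q$ a power of two, $E_\theta\ge c\,q^{-(m-\theta)r/(r+1)}$.*

Thus the Halton design has the optimal exponent $m-\theta$ exactly when $\theta\ge1/2$. The Sobol' design falls short of it for every $\theta<m$.

The regression result uses three conditions.

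Condition 1. The predictors are independent and uniform on $[0,1]^d$, with $d\ge2$.

Condition 2. The smoothing parameter satisfies $\lambda=n^{-r/(pr+1)+o(1)}$, where $p\in[1,2]$.

Condition 3. The number of knots is $q=\lfloor n^\tau\rfloor$, where $0<\tau<1/d$.

Condition 2 allows the logarithmic corrections used for tensor products, and gives the full sample rate $n^{-pr/(pr+1)+o(1)}$ (Gu, 2013, Chapter 9). Condition 3 is the range $q=O(n^{1/d})$ of Meng et al. (2020), without its endpoint.

We say that a design *succeeds* if, for every $\eta_0\in\mathcal H^p$, with probability tending to one,
$$(V+\lambda J)(\hat\eta_E-\eta_0)\le C\{(V+\lambda J)(\hat\eta-\eta_0)+\lambda^p\}.$$
It *fails* if there are a fixed $\eta_0\in\mathcal H^p$, a constant $c>0$ and a subsequence of sample sizes along which, with probability tending to one,
$$\inf_{\eta\in\mathcal H_E}(V+\lambda J)(\eta-\eta_0)\ge n^{c-pr/(pr+1)}.\tag{6}$$

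**Theorem 3.** *Assume Conditions 1–3.*

*(a) The Halton design fails if $\tau<\tau_H$ and succeeds if $\tau>\tau_H$, where*
$$\tau_H=\frac1{pr+1}\max\Big\{1,\frac{5r(p-1)}{3pr-r-2}\Big\}.$$

*(b) The Sobol' design fails if $\tau<(1+1/r)/(pr+1)$ and succeeds if $\tau>2/(pr+1)$. If $\tau<\{1+1/(2r)\}/(pr+1)$, then (6) holds with $V$ in place of $V+\lambda J$.*

The last assertion concerns prediction error alone and covers every estimator with values in $\mathcal H_E$. Changing the smoothing parameter cannot remove that loss.

Theorem 3 does not formally contradict Theorem 2 of Meng et al. (2020), because their Condition 4 cannot hold for these splines. That condition bounds the Hardy–Krause variation of all products $\phi_\mu\phi_\nu$ uniformly. Since $\mathcal N_J$ contains the constants, it would bound the variation of every $\phi_\nu$. The $\phi_\nu$ would then be relatively compact in $L_2$, which an infinite orthonormal system is not. Theorem 3 shows that their conclusion does not survive the removal of this condition.

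For cubic splines the exponents are as follows. When a Halton or Sobol' entry is at least $1/d$, that design fails throughout the range of Condition 3.

| | $1/(pr+1)$ | Halton threshold | Lower bound for Sobol' |
|---|---|---|---|
| $p=1$ | $1/5$ | $1/5$ | $1/4$ |
| $p=2$ | $1/9$ | $10/81$ | $5/36$ |

We do not know whether the Sobol' lower bound is sharp. The $o(1)$ term in Theorem 2(a) is ineffective because it comes from Theorem 1. Our results concern the deterministic designs and make no claim about scrambled versions.

# Supplementary Material

## S1 Proofs of Lemmas 1 and 2

We use Theorem 1 in a sequential form. Let $H\to\infty$ along a sequence. Let $\mathcal Y$ be a finite-dimensional $\mathbb Q$-space of rational sequences, no nonzero member of which vanishes infinitely often. Suppose it has a basis whose terms have numerators and denominators at most $H^{O(1)}$ in size, with denominators composed of $b_1,\ldots,b_d$. If $(z_{v,i})_i$ is a basis of $\mathcal Y$ for each $v\in\mathcal P$, then
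$$\prod_{v,i}|z_{v,i}|_v\ge H^{-o(1)}.\tag{S1}$$

To see this, express the $z_{v,i}$ as linear forms in the given basis and clear its denominators. By the product formula, this leaves the left side unchanged. The resulting integer vector has size at most $H^{O(1)}$ and eventually leaves every proper subspace, so Theorem 1 applies. In dimension one the product formula alone suffices.

### Proof of Lemma 1

Suppose the lemma is false. Then there is a sequence of tuples for which $H=\prod_iQ_i\to\infty$ and $H^{1+\varepsilon}\prod_{i\ge2}|y_i|\to0$, where $y_i=\alpha_i-\alpha_1$.

Pass to a subsequence on which the ordering of the $|y_i|$, and that of the $|\alpha_i|_v$ for each prime $v\in\mathcal P$, is fixed. We may also assume that every rational linear relation among the $y_i$ that holds infinitely often holds always. Indeed, imposing a new relation lowers the dimension of the span $\mathcal Y$ of the sequences $y_i$, so this can happen only finitely often.

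The $y_i$ are distinct points of $\mathcal Y$. Choose linear coordinates on $\mathcal Y$, and list their monomials as $\pi_1=1,\pi_2,\ldots$ in order of degree. Each $\pi_\nu(y_i)$ is a fixed rational number. Define
$$\mathcal C_1=\Big\{c\in\mathbb Q^k:\sum_ic_i=0\Big\},\qquad
T_\nu c=\sum_ic_i\pi_\nu(y_i)y_i\in\mathcal Y,\qquad
\mathcal C_{\nu+1}=\mathcal C_\nu\cap\ker T_\nu.$$
For $\nu>1$, the monomial $\pi_\nu$ is a coordinate times an earlier monomial. Hence every $c\in\mathcal C_\nu$ satisfies $\sum_ic_i\pi_\nu(y_i)=0$.

This has two consequences. First, $\mathcal C_\nu=\{0\}$ for large $\nu$, since polynomials interpolate arbitrary data at distinct points. Second,
$$T_\nu c=\sum_ic_i\pi_\nu(y_i)\alpha_i\qquad(c\in\mathcal C_\nu).\tag{S2}$$

Fix $v\in\mathcal P$. Let $A_{v,1}\le\cdots\le A_{v,k}$ be the ordered values of $|y_i|$ if $v=\infty$, and of $|\alpha_i|_v$ otherwise. The vectors of $\mathcal C_1$ supported on the first $i$ indices in this order form a subspace of dimension $i-1$. Any two flags have a common adapted basis. So $\mathcal C_1$ has a basis $c^{(2)},\ldots,c^{(k)}$, with $c^{(i)}$ supported on the first $i$ indices, such that every $\mathcal C_\nu$ is spanned by a subset of it.

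If $c^{(i)}\in\mathcal C_\nu\setminus\mathcal C_{\nu+1}$, put $z_{v,i}=T_\nu c^{(i)}$. Then $|z_{v,i}|_v\le CA_{v,i}$, by the definition of $T_\nu$ when $v=\infty$ and by (S2) otherwise. The $z_{v,i}$ belonging to a given $\nu$ form a basis of $T_\nu\mathcal C_\nu$, a space that does not depend on $v$. Applying (S1) to each of these spaces and multiplying gives
$$H^{-o(1)}\le C\prod_v\prod_{i\ge2}A_{v,i}\le CH\prod_{i\ge2}|y_i|.$$
This is a contradiction. ∎

### Proof of Lemma 2

Take a sequence of counterexamples with $C\to\infty$, so that $H=B_a\to\infty$. Along a subsequence, the $c_k$ are fixed and each $l_k-a_k$ is either bounded above or tends to infinity. Let $I$ be the nonempty set of $k$ with $c_k\ne0$ and $l_k-a_k\to\infty$, and put $z_k=c_kB_ab_k^{-l_k}$. There is a sequence $z_0$ with bounded denominators, composed of the $b_k$, such that
$$y=z_0+\sum_{k\in I}z_k\quad\text{satisfies}\quad|y|<H^{-\varepsilon}.$$

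For $k\in I$ we have $|z_k|\ge1$ and $\prod_v|z_k|_v\le D$. Moreover, $|z_k|_{b_k}\to\infty$, while $z_0$ and the other $z_{k'}$ are bounded in that absolute value. Thus a fixed linear relation that holds infinitely often cannot involve any $z_k$ with $k\in I$.

We may assume that $z_0$ is never zero or always zero. In the first case, apply (S1) with the basis $(z_0,z_k:k\in I)$ at the primes, replacing $z_0$ by $y$ at infinity. In the second case, use $(z_k:k\in I)$, replacing one $z_k$ by $y$ at infinity. In both cases the product is at most $C|y|$, contradicting (S1). ∎

## S2 Proof of the lower bounds in Theorem 2

### Preliminaries

Call $f$ *admissible* if it is a finite sum of products of smooth univariate functions, each equal to a single constant near both $0$ and $1$.

Say that $f$ *oscillates at scale* $Q\to\infty$ if $\|f\|_0\le C$ and $\|P_jf\|_0\ge c$ for some $j$ with $B_j\ge cQ$. Let $\Pi$ be the $L_2$ projection on $\mathcal N_J$. For such $f$,
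$$\|f\|_\theta\ge cQ^\theta,\qquad\|f-\Pi f\|_\theta\ge cQ^\theta\qquad(0\le\theta\le m).\tag{S3}$$
For $\theta\le1$, the first bound follows from (3). For $\theta>1$, use $\|f\|_1\le C\|f\|_0^{1-1/\theta}\|f\|_\theta^{1/\theta}$. The second bound follows because $\|\Pi f\|_1\le C$, so $f-\Pi f$ also oscillates at scale $Q$.

Let $h_k$ be the largest power of $1/b_k$ not exceeding $1/q$. In both designs the first coordinates $s_{i1}$ are distinct multiples of $h_1$. Fix a smooth $\psi$ supported in $[-1/2,1/2]$, equal to one on $[-1/4,1/4]$, with integral zero. The *correction* of $f$ is
$$\sum_if(x_i^*)\,\psi\{(t_1-s_{i1})/h_1\},$$
extended periodically in $t_1$. It is admissible, has mean zero, and agrees with $f$ at the knots. For integers $\sigma\ge0$, its norm $\|\cdot\|_\sigma$ is at most $Cq^\sigma\max_i|f(x_i^*)|$.

Finally, fix a smooth, odd, one-periodic function $\chi$ that vanishes on $[-1/4,1/4]$ and is positive on $(1/4,1/2)$.

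### The Halton design

We construct two admissible functions of mean zero. Each vanishes at all knots close to the design, does not depend on those knots, oscillates at a scale $Q$, and satisfies
$$\|f\|_\sigma\le C\delta q^\sigma\quad(\sigma=m,2m),\qquad
(Q,\delta)=(q,1)\ \text{ or }\ (q^{3/5},q^{-1/5}).\tag{S4}$$
By (S3), each gives $E_\theta\ge cQ^\theta/(\delta q^m)$. Together they prove the lower bound in Theorem 2(a).

The first function is $\chi(t_1/h_1)$.

For the second, choose powers $Q_1$ of two and $Q_2$ of three, both of order $q^{3/5}$. By Bézout's identity, $1/(Q_1Q_2)=\alpha_1-\alpha_2$, where $\alpha_k$ has exact denominator $Q_k$. Extend $g_k=\operatorname{Re}w_{\alpha_k}$ periodically. Let $\tilde g_k(t)$ be its average over $[t+h_k/4,t+3h_k/4]$ against a fixed smooth density rescaled to that interval.

The function $\tilde g_k$ has mean zero and equals $g_k(z)$ within $h_k/4$ of each multiple $z$ of $h_k$. Since $g_k$ has at most $Q_k$ jumps per period,
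$$\|\tilde g_k-g_k\|_0^2\le CQ_k/q,\qquad\|\tilde g_k\|_\sigma^2\le CQ_kq^{2\sigma-1}\le Cq^{2\sigma-2/5}.$$
By (4), the value of $\tilde g_1(t_1)-\tilde g_2(t_2)$ at $x_i^*$ is
$$\cos(2\pi i\alpha_1)-\cos(2\pi i\alpha_2)=O\{q/(Q_1Q_2)\}=O(q^{-1/5}).$$
Subtracting its correction gives (S4). The term in $t_2$ is unchanged and $\|g_2\|_0^2=1/2$, so the result oscillates at scale $q^{3/5}$.

### The Sobol' design

Let $q=2^{2g}$ with $g$ a power of two. Choose an integer $j$ with $j\to\infty$ and $g-j\to\infty$, and put $Q=2^{g+j}$. We construct $f=f^\circ+f^\bullet$ vanishing at the knots, with both terms admissible and of mean zero. The term $f^\circ$ does not depend on the knots and oscillates at scale $Q$, and
$$\|f^\circ\|_\sigma\le CQ^\sigma,\qquad
\|f^\bullet\|_\sigma\le Cq^\sigma Q^{-1/2}\quad(\sigma=m,2m),\qquad
\|f^\bullet\|_0\le C2^{-j}.\tag{S5}$$
Then $f$ also oscillates at scale $Q$. Taking $Q\asymp q^{r/(r+1)}$ gives $\|f\|_m\le CQ^m$, so (S3) proves Theorem 2(b).

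*Construction.* For $t=(t_1,t_2)$, let $U$ and $W$ encode the first $g$ digits of $t_1$ and $t_2$. Let $\zeta(t)\in[0,1)$ be the number encoded by $W(z)+U(1+z)$. By (5), $\zeta(t)$ is the fractional part of $2^gt_2$ at every design point.

Put $G=\chi(\zeta)$, and define $G_0$ in the same way with $\zeta$ truncated after $j$ digits. Let $\tilde G$ be the convolution of $G$ in $t_2$ with a fixed smooth density rescaled to $[-2^{-g-3},2^{-g-3}]$. Set
$$\omega(t)=\chi(2^jt_1)\chi(2^gt_1)\chi(2^jt_2),\qquad F^\circ=\omega G_0,\qquad F^\bullet=\omega(\tilde G-G_0).$$
The factor $\omega$ vanishes near the edges of the cells of shape $(g,j)$. On each such cell, $G_0$ is constant and $\tilde G$ depends only on $t_2$. Both functions are therefore admissible, and $\|F^\circ\|_\sigma\le CQ^\sigma$.

*The remainder.* On the support of $\omega$, we have $|\tilde G-G_0|\le C2^{-j}$. For fixed $t_1$, the jump of $G$ at an odd multiple of $2^{-l}$ is at most $C2^{-l}$, because the first $l-1$ digits of $\zeta$ do not change there. Only the levels $j<l\le g$ affect $F^\bullet$. Hence, for $\nu\ge1$,
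$$\int_{\chi(2^jt_2)\ne0}|\partial_2^\nu\tilde G|^2\,dt_2\le C2^{g(2\nu-1)}\sum_{l>j}2^l4^{-l}\le C2^{2g\nu}Q^{-1}.$$
By Leibniz' rule, the derivatives of $F^\bullet$ in $t_2$ up to order $\sigma$ have $L_2$ norm at most
$$C\{2^{j(\sigma-1)}+2^{g\sigma}Q^{-1/2}\}\le C2^{g\sigma}Q^{-1/2}.$$
Each derivative in $t_1$ costs a further factor $C2^g$. Thus $\|F^\bullet\|_\sigma\le Cq^\sigma Q^{-1/2}$.

*Values on the design.* Consider a design point with $\omega\ne0$. If $\zeta\in[1/8,7/8]$, the convolution stays within one interval of length $2^{-g}$, so $\tilde G=G$. Otherwise, the first three digits of $\zeta$ are equal throughout the cell of shape $(g,j)$, and $\tilde G=G=0$ at the point. Consequently, at all design points,
$$F^\circ+F^\bullet=\chi(2^jt_1)\chi(2^gt_1)\chi(2^jt_2)\chi(2^gt_2).$$

This expression is symmetric, as is the planar design. Put $f^\circ(t)=F^\circ(t_1,t_2)-F^\circ(t_2,t_1)$, and define $f^\bullet$ similarly. Both have mean zero, and their sum vanishes on the design. Its gradient is $O(2^g)$, so its values at the knots are $O(q^{-1/2})$. Subtract the correction of this sum from $f^\bullet$. All the bounds in (S5) are preserved.

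*Oscillation.* The bounded function
$$T=G_0\operatorname{sgn}\{\sin(2^{j+1}\pi t_1)\sin(2^{g+1}\pi t_1)\sin(2^{j+1}\pi t_2)\}$$
lies in the range of $P_{(g+1,j+1,0,\ldots,0)}$. For each $t_1$, the truncation of $\zeta$ runs through all multiples of $2^{-j}$ in $[0,1)$. Therefore
$$\int F^\circ T=\int|\omega|G_0^2\longrightarrow\Big(\int|\chi|\Big)^3\int\chi^2>0.$$
The swapped function $F^\circ(t_2,t_1)$ has $t_1$-derivative $O(2^j)$, so its inner product with $T$ is $O(2^{j-g})$. Thus $f^\circ$ oscillates at scale $Q$. ∎

## S3 Proof of the upper bound in Theorem 2

We need two auxiliary lemmas. The first separates nearby frequencies.

**Lemma S1.** *Let $K,R\ge2$ and $L>K+R$ be integers, and let $\gamma_1,\ldots,\gamma_k$ be nonintegers, with $k\le K$. There is $\Psi(\gamma)=\sum_{i=0}^{L-1}\varphi_i\mathrm e(i\gamma)$ such that $\Psi(0)=1$, every $\Psi(\gamma_l)=0$, and*
$$|\Psi(\gamma)|\le C_{K,R}(1+L|\gamma|_{\mathbb T})^{-R}\prod_l\max\{1,(L|\gamma_l|_{\mathbb T})^{-1}\}.$$

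*Proof.* Put $L_1=\lfloor L/(K+R+1)\rfloor$ and $n_l=\min\{L_1,\lfloor1/(2|\gamma_l|_{\mathbb T})\rfloor\}$. Then $\min\{L_1|\gamma_l|_{\mathbb T},1/4\}\le n_l|\gamma_l|_{\mathbb T}\le1/2$. The function
$$\Psi(\gamma)=\Big\{\frac1{L_1}\sum_{i<L_1}\mathrm e(i\gamma)\Big\}^R\prod_l\frac{\mathrm e(n_l\gamma)-\mathrm e(n_l\gamma_l)}{1-\mathrm e(n_l\gamma_l)}$$
has degree less than $L$ and the stated properties. ∎

The second uses the absence of jumps in a continuous function to compute one of its coefficients from the others, while avoiding a prescribed few.

**Lemma S2.** *In one variable and base $b$, let $\alpha$ have level $j\ge1$, and let $\mathcal B$ contain at most $K$ frequencies. There is a functional $\Phi$ on $b$-adic step functions, equal to $\hat g(\alpha)$ minus a finite linear combination of jumps of $g$, such that*
$$|\Phi(w_\beta)|\le C_K(1+b^j|\beta-\alpha|_{\mathbb T})^{-2}$$
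*for all $\beta$. Moreover, $\Phi(w_\beta)=0$ whenever $\beta\in\mathcal B$ or $\beta$ has level less than $j$.*

*Proof.* Put $L=b^{j-1}$. Let $\mathcal G$ be spanned by all characters whose level is zero, one, or the level of some $L\beta$ with $\beta\in\mathcal B$.

Suppose that all interior jumps of $g\in\mathcal G$ have size at most one. Its component of highest level $l\ge1$ has mean zero on each cell of shape $l-1$, and has the same jumps as $g$ inside that cell. This component is therefore bounded by $b$. Removing it leaves jumps of size at most $1+2b$. Repeating at most $K+1$ times shows that
$$|\hat g(L\alpha)|\le C_K\max|\text{jump of }g|\qquad(g\in\mathcal G).$$
By the Hahn–Banach theorem, there is a combination $\Phi_0$ of jumps, with coefficients of total absolute value at most $C_K$, that equals $\hat g(L\alpha)$ on $\mathcal G$.

Use Lemma S1 with $R=2$, taking zeros at the differences $\beta-\alpha$, $\beta\in\mathcal B$, that are nonzero multiples of $1/L$ modulo one. The product in its bound equals one. If $L$ is too small for that lemma, take $\varphi_i=1/L$ instead.

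Label the cells of shape $j-1$ by $i=\sum_{l<j}t^{(l)}b^{l-1}$. Let $g_i$ be the restriction of $g$ to cell $i$, rescaled to $[0,1)$, and define
$$\Phi(g)=\hat g(\alpha)-\sum_{i<L}\varphi_i\mathrm e(-i\alpha)\Phi_0(g_i).$$
Since $(w_\beta)_i=\mathrm e(i\beta)w_{L\beta}$,
$$\Phi(w_\beta)=1\{\beta=\alpha\}-\Psi(\beta-\alpha)\Phi_0(w_{L\beta}).$$
This gives the bound. If $\beta\in\mathcal B$ or its level is less than $j$, then $\Phi_0(w_{L\beta})=1\{L\beta\equiv L\alpha\}$, and the expression vanishes. ∎

Now fix $0<\varepsilon<1/10$, on which constants may depend, and let $q$ be large. Let $f$ vanish at the knots, with $\|f\|_1=1$. By (3), $\sum_\beta|\hat f(\beta)|\le C\sum_jB_j^{-1/2}\le C$, so the character expansion of $f$ converges uniformly.

*Step 1. Values on the design.* Write $\|g\|_S^2=q^{-1}\sum_i|g(s_i)|^2$. Move from $x_i^*$ to $s_i$ one coordinate at a time. The squared increment in coordinate $k$ is at most
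$$q^{-1}\int_{|t_k-s_{ik}|\le1/q}\sup|\partial_kf|^2\,dt_k,$$
where the supremum is over the other coordinates. These intervals have bounded overlap as $i$ varies. Sobolev embedding in the other coordinates bounds the integral over $[0,1]$ by $C$. Hence $\|f\|_S\le C/q$.

Each cell of shape $j$ corresponds to one residue class of $i$ modulo $B_j$, so
$$\|P_jf\|_S\le(1+B_j/q)^{1/2}\|P_jf\|_0.\tag{S6}$$
Put $M=q^{1-4\varepsilon}$, and let $\Lambda$ be the set of frequencies with denominator at most $M$. For $\Omega\subset\Lambda$, write $f_\Omega=\sum_{\beta\in\Omega}\hat f(\beta)w_\beta$. By (3) and (S6),
$$\|f_\Lambda\|_S\le C/q+C\sum_{B_j>M}(1+B_j/q)^{1/2}B_j^{-1}\le Cq^{-1+5\varepsilon}.\tag{S7}$$

*Step 2. Recovering coefficients.* Let $v=\lfloor\varepsilon\log q/\log(b_1\cdots b_d)\rfloor$ and
$$\mathcal A=\{a\in(v\mathbb N_0)^d:M\le B_a\le Mq^\varepsilon\}.$$
This set has at most $K$ elements, with $K$ independent of $q$. Every denominator in $\Lambda$ divides some $B_a$ with $a\in\mathcal A$: round its exponents up to multiples of $v$, then increase one of them in steps of $v$ if necessary.

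Call distinct frequencies *neighbours* if their distance modulo one is at most $q^{\varepsilon-1}$. Since $B_a\le q^{1-3\varepsilon}$, an arc of length $2q^{\varepsilon-1}$ contains at most $K$ members of $\Lambda$. For $\alpha\in\Omega\subset\Lambda$, put
$$\Gamma_\Omega(\alpha)=\prod_\beta\max\{1,(q|\beta-\alpha|_{\mathbb T})^{-1}\},$$
the product running over the neighbours of $\alpha$ in $\Omega$. We claim that
$$\sum_{\alpha\in\Omega}\Gamma_\Omega(\alpha)^{-2}|\hat f(\alpha)|^2\le C\|f_\Omega\|_S^2+Cq^{-2}.\tag{S8}$$

Apply Lemma S1 with $L=q$, $R=\lceil3/\varepsilon\rceil$ and zeros at these differences $\beta-\alpha$, obtaining $\Psi_\alpha$. With $F(\gamma)=\sum_{i<q}f_\Omega(s_i)\mathrm e(-i\gamma)$, equation (4) gives
$$\int_0^1\Psi_\alpha(\gamma-\alpha)F(\gamma)\,d\gamma
=\sum_{\beta\in\Omega}\Psi_\alpha(\beta-\alpha)\hat f(\beta)
=\hat f(\alpha)+O\{\Gamma_\Omega(\alpha)q^{-3}\}.$$
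By Cauchy–Schwarz, the squared modulus of the integral is at most
$$C\,\Gamma_\Omega(\alpha)^2q^{-1}\int_0^1(1+q|\gamma-\alpha|_{\mathbb T})^{-2}|F(\gamma)|^2\,d\gamma.$$
The weights in this integral have sum at most $CK$ over $\alpha\in\Lambda$. Since $\int|F|^2=q\|f_\Omega\|_S^2$ and $\#\Lambda\le Kq$, (S8) follows.

Call $\alpha\in\Lambda$ *isolated* if it has no neighbour in $\Lambda$. By (S7) and (S8), the coefficients at isolated frequencies have $\ell_2$ norm at most $Cq^{-1+5\varepsilon}$.

*Step 3. Using continuity.* We show that
$$A:=\sup_jB_j^{1/2+\varepsilon}\|P_jf\|_0\le Cq^{-1/2+6\varepsilon}.\tag{S9}$$
By (3), $A$ is finite. Let $u$ be a large integer, independent of $q$, to be chosen below, and write $j+u=(j_1+u,\ldots,j_d+u)$. Shapes with $B_{j+u}>M$ satisfy the required bound by (3). So does $j=0$, since the frequency zero is isolated. Fix any other $j$, and a frequency $\alpha$ of level $j$.

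Call a level $l$ *allowed* if $l\ge j$ and $l_k=0$ whenever $j_k=0$. Call a frequency $\beta$ of allowed level $l$ *local* if
$$l_k\le j_k+u\quad\text{and}\quad|\beta_k-\alpha_k|_{\mathbb T}\le ub_k^{-j_k}\qquad(k=1,\ldots,d).$$
All local frequencies belong to $\Lambda$.

Suppose that a local $\beta$ has a neighbour with denominator dividing $B_a$, where $a\in\mathcal A$. Their difference has denominator at least $q^{1-\varepsilon}\ge q^{2\varepsilon}B_a$. Hence a coordinate $k=k(a,j)$ maximizing $j_k-a_k$ satisfies $j_k-a_k\ge c\log q$. In particular, $j_k\ge1$.

If another local $\beta'$ also has a neighbour with denominator dividing $B_a$, then
$$|B_a(\beta-\beta')|_{\mathbb T}\le2q^{-2\varepsilon}<B_a^{-\varepsilon}.$$
Now $\beta-\beta'\equiv\sum_ic_ib_i^{-j_i-u}$ with integers $|c_i|\le2ub_i^u$. Lemma 2, applied with $l=j+u$, forces $\beta_k=\beta'_k$.

Letting $a$ vary, we obtain sets $\mathcal B_k$ of at most $K$ univariate frequencies with the following property. Every local frequency that is not isolated has $\beta_k\in\mathcal B_k$ for some $k$ with $j_k\ge1$.

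Take the tensor product $\Phi_\alpha$ of the functionals of Lemma S2 for $(\alpha_k,\mathcal B_k)$, using integration in coordinates with $j_k=0$. Apply it to the cell averages of $f$ on finer and finer grids. By uniform continuity, every term containing a jump tends to zero. Thus
$$\hat f(\alpha)=\sum_\beta\Phi_\alpha(w_\beta)\hat f(\beta),\qquad
|\Phi_\alpha(w_\beta)|\le C\prod_k(1+b_k^{j_k}|\beta_k-\alpha_k|_{\mathbb T})^{-2}.$$
Only allowed levels occur, and every local frequency that occurs is isolated. The constant $C$ does not depend on $u$.

Consider the matrix $\{\Phi_\alpha(w_\beta)\}$, with $\alpha$ of level $j$ and $\beta$ of an allowed level $l$. Its absolute column sums are at most $C$, and its absolute row sums are at most $CB_{l-j}$. By Schur's test its norm is at most $CB_{l-j}^{1/2}$. If $l\le j+u$ and only nonlocal $\beta$ are retained in each row, the row sums gain a factor $1/u$.

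Use Step 2 for the local terms, and $\|P_lf\|_0\le AB_l^{-1/2-\varepsilon}$ for the others. This gives
$$B_j^{1/2+\varepsilon}\|P_jf\|_0\le C_uq^{-1/2+6\varepsilon}
+CA\Big(\sum_{l\in\mathbb N_0^d:\ \max_kl_k>u}B_l^{-\varepsilon}+u^{-1/2}\sum_{l\in\mathbb N_0^d}B_l^{-\varepsilon}\Big).$$
Choose $u$ so large that the last term is at most $A/2$. Taking the supremum over $j$ proves (S9).

*Step 4. Low frequencies.* Let $\Omega$ be the set of frequencies with denominator at most $q^{3/5}$. By (S6) and (S9),
$$\|f_\Omega\|_S\le C/q+CAq^{-3/10}\le Cq^{-4/5+6\varepsilon}.$$
By (S8), the coefficients at frequencies of $\Omega$ with no neighbour in $\Omega$ satisfy the same bound in $\ell_2$.

Suppose instead that $\alpha\in\Omega$ has a neighbour $\alpha'\in\Omega$. Collect $\alpha$, $\alpha'$ and all members of $\Lambda$ within $1/q$ of $\alpha$. This gives $k\le K$ frequencies. The product of their denominators is at most $q^{6/5}q^{k-2}$. Lemma 1, with $\varepsilon/K$ in place of $\varepsilon$, yields
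$$\Gamma_\Lambda(\alpha)\le q^\varepsilon\prod_{\beta\ne\alpha}(q|\beta-\alpha|_{\mathbb T})^{-1}
\le Cq^{2\varepsilon}q^{-(k-1)}q^{6/5+k-2}=Cq^{1/5+2\varepsilon},$$
where the product is over the collected frequencies. For these $\alpha$, use (S7) and apply (S8) to $\Lambda$. Combining the two cases,
$$\|f_\Omega\|_0\le Cq^{-4/5+7\varepsilon}.\tag{S10}$$

*Step 5. Higher smoothness.* For $\theta<1/2$, sum the second inequality in (3) over $j$. Use (S10) when $B_j\le q^{3/5}$, and (S9) otherwise. Since $\varepsilon$ is arbitrary, every $f$ vanishing at the knots satisfies
$$\|f\|_\theta\le q^{\kappa(\theta)-1+o(1)}\|f\|_1\qquad(0\le\theta<1/2).\tag{S11}$$
Insert this into $\|f\|_1^{m-\theta}\le C\|f\|_\theta^{m-1}\|f\|_m^{1-\theta}$ to obtain
$$\|f\|_1\le q^{-(m-1)\{1-\kappa(\theta)\}/(1-\theta)+o(1)}\|f\|_m.$$
Letting $\theta\uparrow1/2$ gives $\|f\|_1\le q^{1-m+o(1)}\|f\|_m$. Together with (S11), this proves the upper bound for $\theta<1/2$. For $\theta\ge1/2$, interpolate between $\theta_0<1/2$ and $m$, and let $\theta_0\uparrow1/2$. ∎

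## S4 Proof of Theorem 3

The probability that the knots are not close to the design is at most $q\exp(-cnq^{-d})$, which tends to zero by Condition 3. We work on the event that they are close. Put
$$N=\lambda^{-1/r},\qquad\theta=m(2-p),\qquad|g|_\lambda^2=(V+\lambda J)(g),$$
so that $N=n^{1/(pr+1)+o(1)}$ and $\lambda^{p/2}=N^{\theta-2m}$. Write $X\ll Y$ if $X\le n^{-c}Y$ for some $c>0$ and all large $n$. The orthogonal complement of $\mathcal H_E$ in $\mathcal H$ is
$$Z=\{f\in\mathcal H_J:f(x_i^*)=0\text{ for all }i\}.$$

### Failure

If a smooth univariate $h$ equals one constant near both endpoints, integration by parts gives
$$\langle g,h\rangle=\int g\Big\{\int h+(-1)^mh^{(2m)}\Big\}.$$
This equals $\int g\int h$ when $g$ is a polynomial of degree less than $m$. Taking tensor products shows that an admissible $f$ of mean zero belongs to $\mathcal H_J$, and
$$|J(g,f)|\le C\|f\|_{2m}\|g\|_0,\qquad|J(g,f)|\le CN^m\|f\|_m|g|_\lambda.\tag{S12}$$
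The second inequality is Cauchy–Schwarz. If $f$ also vanishes at the knots, then $J(\eta_0,f)=J(\eta_0-\eta,f)$ for every $\eta\in\mathcal H_E$.

By (2), the functional $J(\cdot,f)$ has norm comparable to $\|f-\Pi f\|_\theta$ on $\mathcal H^p$. Consider any deterministic sequence of functions $f$ oscillating at scale $Q$. By (S3), the functionals $(\log n)Q^{-\theta}J(\cdot,f)$ have unbounded norms. The uniform boundedness principle supplies one $\eta_0\in\mathcal H^p$ for which
$$|J(\eta_0,f)|\ge Q^\theta/\log n\tag{S13}$$
along a subsequence.

*Halton design.* If $\tau<1/(pr+1)$, use the first function in (S4). By (S12) and (S13), every $\eta\in\mathcal H_E$ satisfies
$$\|\eta-\eta_0\|_0\ge cq^{\theta-2m}/\log n\gg N^{\theta-2m}.$$
If $p>2-1/r$, equivalently $\theta<1/2$, the second function gives
$$|\eta-\eta_0|_\lambda\ge cq^{\kappa(\theta)-m}N^{-m}/\log n.$$
This is $\gg N^{\theta-2m}$ whenever
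$$\tau(pr+1)<\frac{m-\theta}{m-\kappa(\theta)}=\frac{5r(p-1)}{3pr-r-2}.$$
The last fraction exceeds one exactly when $p>2-1/r$, so the two cases cover all $\tau<\tau_H$.

*Sobol' design.* The sequence $q=\lfloor n^\tau\rfloor$ takes every positive integer value, so we may restrict to $n$ for which $\log_2q$ is a power of two. If $\tau<(1+1/r)/(pr+1)$, choose $Q=2^{g+j}$ with
$$q^{r/(r+1)}\ll Q\ll\min(N,q),$$
and apply (S13) to $f^\circ$. By (S5), $\|f^\bullet\|_0\ll1$ and $\|f^\bullet\|_m\ll Q^m$. Interpolation gives $\|f^\bullet\|_\theta\ll Q^\theta$, uniformly over the knots. Hence $f=f^\circ+f^\bullet$ satisfies $|J(\eta_0,f)|\ge Q^\theta/(2\log n)$ along the subsequence.

Apply the first inequality in (S12) to $f^\circ$ and the second to $f^\bullet$. For every $\eta\in\mathcal H_E$,
$$|\eta-\eta_0|_\lambda\ge\frac{cQ^\theta}{(Q^{2m}+N^m\|f^\bullet\|_m)\log n}\gg Q^{\theta-m}N^{-m}\ge N^{\theta-2m}.$$

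If $\tau<\{1+1/(2r)\}/(pr+1)$, we may also require $Q\ge q^{2r/(2r+1)}$. Then (S5) gives $\|f\|_{2m}\le CQ^{2m}$, and the first inequality in (S12) gives
$$\|\eta-\eta_0\|_0\ge cQ^{\theta-2m}/\log n\gg N^{\theta-2m}.$$

### Success

We first verify that, in both stated ranges,
$$E_\theta\le CN^{\theta-m},\qquad E_{1/2}=o(N^{1/2-m}).\tag{S14}$$
For the Halton design with $\tau>\tau_H$, this follows from Theorem 2(a), together with $E_m\le1$ when $p=1$.

For the Sobol' design, close knots have star discrepancy $D^*=O\{(\log q)^d/q\}$. The Koksma–Hlawka inequality bounds the error of the equal-weight rule by $D^*$ times the Hardy–Krause variation. The variation of $f^2$ is at most $C\|f\|_1^2$, so $\|f\|_0^2\le CD^*\|f\|_1^2$ whenever $f$ vanishes at the knots. Interpolation gives $E_\vartheta\le C(D^*)^{(m-\vartheta)/2}$ for $0\le\vartheta\le m$. This proves (S14) when $\tau>2/(pr+1)$.

By Hilbert space duality,
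$$\inf_{\eta\in\mathcal H_E}|\eta-\eta_0|_\lambda^2
=\sup_{0\ne f\in Z}\frac{J(\eta_0,f)^2}{\sum_\nu\rho_\nu^2f_\nu^2/(1+\lambda\rho_\nu)}.$$
On $Z$ we have $J(f)\asymp\|f\|_m^2$. The numerator is therefore at most $CE_\theta^2J(f)\le C\lambda^{p-1}J(f)$. Also, by (2) and (S14),
$$\sum_{\lambda\rho_\nu\le1}\rho_\nu f_\nu^2\le CN^{r-1}\|f\|_{1/2}^2\le J(f)/2$$
for large $n$. The denominator is thus at least $J(f)/(4\lambda)$, and
$$\inf_{\eta\in\mathcal H_E}|\eta-\eta_0|_\lambda^2\le C\lambda^p.\tag{S15}$$

It remains to pass to the estimator. Let $V_n(g)=n^{-1}\sum_ig(x_i)^2$. Sobolev embedding and (2) give $\sup|g|\le C\|g\|_{2/3}\le CN^{2/3}|g|_\lambda$. On $(\mathcal H,|\cdot|_\lambda)$, the form $V_n-V$ is represented by the centred average of $n$ independent rank-one operators. Its expected squared Hilbert–Schmidt norm is at most $CN^{8/3}/n$, which tends to zero because $pr+1\ge3$. With probability tending to one, $V_n+\lambda J$ and $V+\lambda J$ are therefore within a factor two of each other on $\mathcal H$.

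Since (1) is quadratic, $\hat\eta_E$ is the projection of $\hat\eta$ on $\mathcal H_E$ with respect to $V_n+\lambda J$. Hence
$$|\hat\eta_E-\eta_0|_\lambda\le C\Big(|\hat\eta-\eta_0|_\lambda+\inf_{\eta\in\mathcal H_E}|\eta-\eta_0|_\lambda\Big),$$
and (S15) completes the proof. ∎
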